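\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand\RR{\mathbb R}
\newcommand\CC{\mathbb C}
\newcommand\FF{\mathbb F}
\newcommand\ii{\mathbf i}
\newcommand\eps{\epsilon}
\newcommand\cN{\mathcal N}
\newcommand\Omn{\Omega_{n_1,\ldots,n_k}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title[Exact recovery under invariant noise]{Free Fisher Information and Exact Recovery of Communities under Invariant Noise}
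\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study exact recovery of a fixed number of communities, of linear and possibly unequal sizes, from a weighted adjacency matrix perturbed by orthogonally or unitarily invariant noise. The entries of such noise are in general dependent. Assume that the noise has bounded norm and a limiting spectral distribution $\mu$. We give a polynomial-time algorithm, which knows only the number of communities, that succeeds above an explicit threshold inversely proportional to Voiculescu's free Fisher information of $\mu$. No estimator succeeds below this threshold when the noise is a matrix model with a $C^2$ potential, and for every $\mu$ the threshold is optimal in the worst case over noises with limit $\mu$. For nondegenerate $\mu$, least squares has a sharp threshold proportional to the variance of $\mu$, and the two thresholds agree only for the semicircle law. If the eigenvalues of the noise accumulate fast enough near a point, our algorithm succeeds at bounded signal strength, without the usual logarithmic factor. For two communities with weights $\pm1$ and a real Wishart noise with a hard edge, we show that the information-theoretic threshold is exactly $2\log 2$.
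\end{abstract}

\maketitle

\section{Introduction}

In many networks the expected weight of an edge depends only on the groups to which its endpoints belong. The groups may consist of sites at the same electric potential, of oscillators in the same phase, or of variables driven by the same factor. The observed weights are noisy, and their errors are often dependent. For example, if the errors come from a sample covariance matrix, all of them are computed from the same data. Dependence of this kind shows up in the spectrum of the noise, which need not follow the semicircle law. A standard model for it is a random matrix with an arbitrary spectrum and uniformly distributed eigenvectors. We call such noise \emph{invariant}.

Exact recovery, in which every vertex must be classified correctly, is well understood when the edges are independent; see \cite{Abbe} for a survey. Sharp thresholds were found for the stochastic block model in \cite{ABH,MNS,AS} and for weighted edges in \cite{JL}. Semidefinite programming (SDP) attains the threshold for two communities \cite{HWX,Ban}; see \cite{GFL} for recent work on its tightness with logarithmically many communities. Li \cite{Li} found the threshold of maximum likelihood for three weighted adjacency matrices with $k$ communities, under noise of the type of the Gaussian Orthogonal or Unitary Ensemble (GOE or GUE). Li and Yang \cite{LY} treat correlated Gaussian noise. For invariant noise, the literature concerns outlying eigenvalues \cite{BGN} and the mean squared error at bounded signal strength \cite{Fan,BCMS,BCMX,DLM}. We are not aware of an exact recovery threshold for non-Gaussian invariant noise.

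In this paper we allow any fixed Hermitian table of weights with distinct rows, any fixed number of communities of linear size, and any invariant noise with bounded norm and a limiting spectral distribution $\mu$. We show that the role of the inverse noise variance is then played by
\[
\Phi(\mu)=\frac{4\pi^2}{3}\int\Big(\frac{d\mu}{ds}\Big)^3ds,
\]
the free Fisher information of Voiculescu \cite{V1,V5}. One polynomial-time algorithm, which is told nothing about the noise or the weights, succeeds above the resulting threshold. Below it, every estimator fails if the noise has a density of the form $\exp(-\frac{\beta n}{2}\tr V(W))$ with $V$ twice continuously differentiable near the spectrum. The threshold is also optimal, for every $\mu$, in the worst case over noises with limit $\mu$. The three thresholds of \cite{Li} are the semicircular case.

Two conclusions differ from the Gaussian theory. First, least squares is in general not optimal. For nondegenerate $\mu$ its threshold is larger by the factor $\Phi(\mu)\Var(\mu)$, which exceeds $1$ unless $\mu$ is a semicircle law. A convex relaxation of least squares cannot be tight at the truth below that larger threshold. Second, the factor $\log n$ in exact recovery thresholds can disappear. If the eigenvalues of the noise accumulate fast enough near a point, as at the hard edge of a Wishart matrix, our algorithm recovers every vertex at a signal strength that stays bounded as the graph grows.

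The algorithm subtracts the current estimate of the signal and takes a step that decreases the logarithmic energy, or free entropy, of the spectrum of the residual. The energy is regularized at a scale that shrinks with the number of remaining errors. The analysis rests on an inequality for this regularization which holds for every compactly supported measure, including the empirical one (Lemma \ref{lem:score}). For this reason no smoothness of $\mu$ is needed.

Several ideas are borrowed. A spectral start followed by nearest-center updates is standard \cite{LR,LZ}. Taking one step along an estimated score goes back to adaptive estimation \cite{Stone}, and minimizing the empirical entropy of a residual goes back to universal decoding \cite{Cs}. For noise with independent entries, the classical Fisher information plays a similar role in weak recovery \cite{PWBM}. Spectral transformations built from the Hilbert transform of $\mu$ are central to \cite{BCMS,BCMX,DLM}. Our impossibility proof exchanges two vertices, as in \cite{Li}.

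\section{Main Results}

Let $\beta\in\{1,2\}$. Put $\FF=\RR$ if $\beta=1$ and $\FF=\CC$ if $\beta=2$; for $\beta=1$, Hermitian means real symmetric. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For Hermitian $M,M'$, put $\langle M,M'\rangle=\tr MM'$, and let $\mu_M$ be the empirical distribution of the eigenvalues of $M$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

A labeling is an element of $\Omega=[k]^n$. Let $\Omn$ be the set of labelings that use each label $a$ exactly $n_a$ times. Let $C(y)$ be the set of labelings that induce the same partition of $[n]$ as $y$. Given a $k\times k$ Hermitian matrix $F$ over $\FF$, the weighted adjacency matrix of $x\in\Omega$ is
\[
A(x)_{ij}=F(x_i,x_j),\qquad i,j\in[n].
\]
We observe
\begin{equation}\label{model}
Y=\frac{\lambda}{n}A(y)+W,
\end{equation}
where $y$ is the true labeling and $\lambda=\lambda_n>0$ is the signal strength. An estimator $\hat y$ achieves exact recovery if $\hat y\in C(y)$.

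\begin{assumption}\label{as:signal}
The integer $k\ge2$ and the matrix $F$ are fixed, and the rows of $F$ are distinct. Moreover $y\in\Omn$, where $n_a/n\to p_a>0$ for each $a\in[k]$.
\end{assumption}

The separation between the communities is
\[
D=\min_{a\ne b}\sum_{c\in[k]}p_c\,|F(a,c)-F(b,c)|^2>0.
\]

\begin{assumption}\label{as:noise}
The noise $W$ is a random $n\times n$ Hermitian matrix, independent of $y$, such that:
\begin{enumerate}
\item $OWO^*$ has the law of $W$ for every orthogonal ($\beta=1$) or unitary ($\beta=2$) matrix $O$;
\item $\|W\|\le K$ with high probability, for a constant $K$;
\item $\mu_W$ converges weakly in probability to a deterministic measure $\mu$.
\end{enumerate}
\end{assumption}

\begin{definition}\label{def:mm}
A noise satisfying Assumption \ref{as:noise} is a \emph{matrix model} with potential $V$ if it has a density proportional to $\exp(-\frac{\beta n}{2}\tr V_n(W))$, where the functions $V_n:\RR\to(-\infty,\infty]$ have the following property. Some compact set $\mathcal K$ contains the spectrum of $W$ with high probability, and on a neighborhood of $\mathcal K$ the $V_n$ are $C^2$ and converge to $V$ uniformly, together with two derivatives.
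\end{definition}

Every polynomial of even degree at least two with positive leading coefficient gives a matrix model \cite{AGZ,BG}, with no condition of convexity or connected support. The GOE and GUE correspond to $V(s)=s^2/2$.

\subsection{The threshold and an algorithm that attains it}

For a compactly supported probability measure $\nu$ on $\RR$, put $\Phi(\nu)=\frac{4\pi^2}{3}\int\rho^3$ if $\nu$ has a density $\rho$, and $\Phi(\nu)=\infty$ otherwise. For $\eta>0$ define
\begin{equation}\label{def:score}
\begin{gathered}
G_\nu(z)=\int\frac{d\nu(t)}{z-t},\qquad \rho_{\nu,\eta}(s)=-\frac1\pi\Im G_\nu(s+\ii\eta),\\
\Phi_\eta(\nu)=\frac{4\pi^2}{3}\int\rho_{\nu,\eta}(s)^3\,ds,\qquad f_{\nu,\eta}(s)=2\Re G_\nu(s+2\ii\eta).
\end{gathered}
\end{equation}
Thus $\rho_{\nu,\eta}$ is the convolution of $\nu$ with the Cauchy density of width $\eta$. If $R$ has eigenvalues $r_1,\ldots,r_n$, then $f_{\mu_R,\eta}(R)$ is the gradient in $R$ of the regularized logarithmic energy $\frac1n\sum_{j,l}\log|r_j-r_l+2\ii\eta|$.

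For a labeling $x$, let $Q_x$ be the orthogonal projection onto the vectors that are constant on each class of $x$. Define the matrix of block averages
\[
\widehat A(x)=Q_x\Big(Y-\frac{\tr Y}{n}I\Big)Q_x.
\]
Its rows with a given label $b$ coincide, and we call this row the center of $b$. For a matrix $Z$, let $\cN_x(Z)$ be the labeling that gives vertex $i$ the label whose center is nearest to the $i$th row of $Z$. Ties are broken arbitrarily.

\begin{algorithm}\label{alg}
The input is $Y$ and $k$.
\begin{enumerate}
\item Let $Y_k$ be obtained from $Y$ by keeping its $k$ eigenvalues of largest modulus. Choose $k$ rows of $Y_k$ that minimize the sum, over all rows, of the squared distance to the nearest chosen row. Let $x$ assign each vertex to its nearest chosen row.
\item Replace $x$ by $\cN_x(Y)$.
\item For each power of two $\eps$ with $1/n\le\eps\le\|Y\|^{-3}$, in decreasing order, put $\eta=\eps^{1/30}$ and $R=Y-\widehat A(x)$, and replace $x$ by
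\[
\cN_x\Big(\widehat A(x)+\frac{f_{\mu_R,\eta}(R)}{\Phi_\eta(\mu_R)}\Big).
\]
\end{enumerate}
The output $\hat y$ is the final value of $x$.
\end{algorithm}

By Lemma \ref{lem:score}(2), $\Phi_\eta(\mu_R)$ is a finite sum over the eigenvalues of $R$. For fixed $k$ and $\|Y\|\ge1$, the algorithm uses polynomially many arithmetic operations and $O(\log n)$ eigendecompositions.

\begin{theorem}\label{m1}
Suppose that Assumption \ref{as:signal} holds, and put
\[
\theta(\mu)=\frac{8}{\beta D\,\Phi(\mu)},
\]
with $\theta(\mu)=0$ if $\Phi(\mu)=\infty$.
\begin{enumerate}
\item If $W$ satisfies Assumption \ref{as:noise} and $\liminf\lambda^2/\log n>\theta(\mu)$, then the output of Algorithm \ref{alg} satisfies $\Pr(\hat y\in C(y))\to1$.
\item If $W$ is a matrix model with potential $V$, then $\Phi(\mu)=\int (V')^2\,d\mu<\infty$. If moreover $\limsup\lambda^2/\log n<\theta(\mu)$ and $y$ is uniform on $\Omn$, then every estimator satisfies $\Pr(\hat y\in C(y))\to0$. The estimator may know $F$, $\lambda$, the community sizes and the law of $W$.
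\item Let $\mu$ be any compactly supported probability measure, and suppose that $\limsup\lambda^2/\log n<\theta(\mu)$. Then there is a noise satisfying Assumption \ref{as:noise}, with limit $\mu$, under which every estimator fails in the sense of (2).
\end{enumerate}
\end{theorem}

For a matrix model, the threshold is therefore the same whether or not the community sizes are known, and there is no computational gap. Part (2) cannot hold for every invariant noise. If $W$ has a known deterministic spectrum and is not scalar, then almost surely every candidate $\frac\lambda nA(x)\neq\frac\lambda nA(y)$ leaves a residual with the wrong Frobenius norm.

The three weighted adjacency matrices of \cite{Li} are the following cases.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
Model & $F(a,b)$ & $\beta$ & $D$\\ \hline
$k$-partite graph & $\mathbf 1_{a\ne b}$ & $1$ & $\min_{a\ne b}(p_a+p_b)$\\
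electric network & $\ii(c_a-c_b)$ & $2$ & $\min_{a\ne b}(c_a-c_b)^2$\\
$k$th roots of unity & $e^{2\pi\ii(a-b)/k}$ & $2$ & $2(1-\cos\frac{2\pi}{k})$
\end{tabular}
\end{center}
The standard semicircle law has $\Phi=1$. Taking $\lambda^2=2n/\sigma^2$ in the first row and $\lambda^2=n/\sigma^2$ in the others gives the thresholds found there for the noise intensity $\sigma$.

\subsection{Least squares and semidefinite programming}

Under Gaussian noise, maximum likelihood minimizes
\[
\mathcal L(x)=\Big\|Y-\frac\lambda nA(x)\Big\|_F^2.
\]
Under invariant noise, this estimator sees only the variance of $\mu$.

\begin{theorem}\label{m2}
Suppose that Assumptions \ref{as:signal} and \ref{as:noise} hold and that $\Var(\mu)>0$. Put $\theta_{\rm ls}=8\Var(\mu)/(\beta D)$.
\begin{enumerate}
\item If $\liminf\lambda^2/\log n>\theta_{\rm ls}$, then with high probability every minimizer $x$ of $\mathcal L$, over $\Omega$ or over $\Omn$, satisfies $A(x)=A(y)$.
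\item If $\limsup\lambda^2/\log n<\theta_{\rm ls}$, then with high probability $\mathcal L(x)<\mathcal L(y)$ for some $x\in\Omn$.
\item Let $\beta=1$, let the labels be $\pm1$, and let $F(a,b)=ab$. Consider the SDP that maximizes $\langle Y,X\rangle$ subject to $X\succeq0$ and $X_{ii}=1$. With high probability, $yy^t$ is its unique solution in case (1) and is not a solution in case (2).
\end{enumerate}
\end{theorem}

We have $\theta_{\rm ls}/\theta(\mu)=\Phi(\mu)\Var(\mu)$. The free Cram\'er--Rao inequality \cite{V1,V5} states that this product is at least $1$, with equality only for semicircle laws. Hence least squares is optimal, to first order, exactly when $\mu$ is semicircular.

For example, let $W=XX^*/n$, where $X$ is an $n\times m$ standard Gaussian matrix and $m/n\to r>1$. This is a matrix model with $V(s)=s-(r-1)\log s$. Here $\Phi(\mu)=1/(r-1)$ and $\Var(\mu)=r$. Least squares therefore needs a value of $\lambda^2$ that is too large by the factor $r/(r-1)$.

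\subsection{Exact recovery at bounded signal strength}

When $\Phi(\mu)=\infty$, Theorem \ref{m1} shows that $\lambda^2$ may be any positive multiple of $\log n$. A logarithmic rate of divergence of $\Phi_\eta$ removes the factor $\log n$ altogether.

\begin{theorem}\label{m3}
Suppose that Assumption \ref{as:signal} and Assumption \ref{as:noise}(1),(2) hold. Suppose also that, for some $c_0>0$, with high probability
\begin{equation}\label{sing}
\Phi_\eta(\mu_W)\ge c_0\log(1/\eta)\qquad\text{for all }n^{-1/30}\le\eta\le1.
\end{equation}
Then there is a constant $\lambda_0$, independent of $n$, such that Algorithm \ref{alg} satisfies $\Pr(\hat y\in C(y))\to1$ whenever $\lambda\ge\lambda_0$.

Condition \eqref{sing} holds if, for fixed $c_1>0$ and $\alpha<2/3$, with high probability there is for each such $\eta$ an interval of length $\eta$ containing at least $c_1n\eta^{\alpha}$ eigenvalues of $W$.
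\end{theorem}

The theorem applies when $W$ has an eigenvalue of multiplicity proportional to $n$. It also applies at a hard edge, where we can identify the information-theoretic threshold in one case.

\begin{theorem}\label{m4}
Let $W=XX^t/n$, where $X$ is an $n\times(n+1)$ real standard Gaussian matrix. Then $W$ satisfies the hypotheses on the noise in Theorem \ref{m3}. Let $y$ be uniform on $\{\pm1\}^n$, let $\lambda$ be constant, and let $Y=\frac\lambda nyy^t+W$.
\begin{enumerate}
\item If $\lambda>2\log2$, then with high probability $\pm y$ are the only sign vectors $x$ such that $Y-\frac\lambda nxx^t\succeq0$.
\item If $\lambda<2\log2$, then every estimator satisfies $\Pr(\hat y=\pm y)\to0$.
\end{enumerate}
\end{theorem}

The estimator in Theorem \ref{m4}(1) is an exhaustive search. We do not determine the best constant $\lambda_0$ for efficient algorithms, and we do not claim that \eqref{sing} is necessary.

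Theorem \ref{m1} is proved in Sections \ref{s:above} and \ref{s:below}, Theorem \ref{m2} in Section \ref{s:ls}, and Theorems \ref{m3} and \ref{m4} in Section \ref{s:sing}.

\section{Proof of Theorem \ref{m1} above the threshold}\label{s:above}

We prove the following statement, which involves only the empirical spectrum and also gives Theorem \ref{m3}.

\begin{proposition}\label{prop:main}
Suppose that Assumption \ref{as:signal} and Assumption \ref{as:noise}(1),(2) hold, and let $\delta_0\in(0,1)$. There is a constant $\lambda_0$ with the following property. If $\lambda\ge\lambda_0$ and, with high probability,
\begin{equation}\label{cond}
\beta D\lambda^2\,\Phi_{\eps^{1/30}}(\mu_W)\ge8(1+\delta_0)\log(1/\eps)\qquad\text{for all }1/n\le\eps\le\lambda^{-2},
\end{equation}
then Algorithm \ref{alg} achieves exact recovery with high probability.
\end{proposition}

In this section $c$ and $C$ denote positive constants depending only on $F$, $(p_a)$, $K$ and $\delta_0$. The constant $\lambda_0$ is chosen last, and $n$ is large. Put $\bar A=\frac\lambda nA(y)$. For $a\ne b$, define $h_{ab}\in\FF^n$ by
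\[
(h_{ab})_j=\frac{F(y_j,b)-F(y_j,a)}{\sqrt n}.
\]
Its entries are $O(n^{-1/2})$, and $\min_{a\ne b}\|h_{ab}\|^2\to D$.

\subsection{The regularized score and Haar estimates}

For a $C^1$ function $\varphi$, put
\[
\Gamma_\nu(\varphi)=\iint\frac{\varphi(s)-\varphi(t)}{s-t}\,d\nu(s)\,d\nu(t),
\]
where the integrand is $\varphi'(s)$ on the diagonal.

\begin{lemma}\label{lem:score}
Let $\nu$ be a compactly supported probability measure, let $\eta>0$, and put $f=f_{\nu,\eta}$.
\begin{enumerate}
\item $\sup|f|\le1/\eta$, $\int f\,d\nu=0$, and $\int f^2\,d\nu\le\Phi_\eta(\nu)$.
\item $\Gamma_\nu(f)=-2\Re\int G_\nu(t+2\ii\eta)^2\,d\nu(t)=\Phi_\eta(\nu)$.
\item $\Phi_\eta(\nu)$ increases to $\Phi(\nu)$ as $\eta\downarrow0$. For every interval $I$, we have $\Phi_\eta(\nu)\ge\nu(I)^3/(|I|+2\eta)^2$.
\item If $\Phi(\nu)<\infty$, then $\Gamma_\nu(\varphi)^2\le\Phi(\nu)\int\varphi^2\,d\nu$ for every $C^1$ function $\varphi$.
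\end{enumerate}
\end{lemma}

The proof of Lemma \ref{lem:score} is in the appendix.

Conditionally on its spectrum, $W$ has the law of $O\Lambda O^*$, with $\Lambda$ diagonal and $O$ Haar distributed. The next two lemmas hold conditionally on the spectrum, so the functions $\varphi$ in them may depend on it. For $S\subseteq[n]$, let $P_S$ be the orthogonal projection onto the span of the indicator vectors of the $k$ true communities and the coordinate vectors $e_j$, $j\in S$. Put
\[
\kappa(s)=\sqrt{\frac sn\log\frac{en}{s}},\qquad1\le s\le n.
\]
This function is increasing.

\begin{lemma}\label{lem:iso}
Let $\mathcal M$ be a family of at most $n^2$ matrices $M=\varphi(W)$, with $\varphi$ complex valued. With probability $1-O(1/n)$,
\begin{equation}\label{iso}
\Big\|P_S\Big(M-\frac{\tr M}{n}I\Big)P_S\Big\|\le C\|M\|\,\kappa(s)
\end{equation}
for all $M\in\mathcal M$, all $1\le s\le n$, and all $S$ with $|S|\le s$.
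\end{lemma}

\begin{proof}
We may treat the real and imaginary parts of $\varphi$ separately, and assume that $s=|S|$ is an integer. For a fixed unit vector $u\in\FF^n$, the vector $O^*u$ is uniform on the sphere. As a function of this vector, $u^*Mu$ is $2\|M\|$-Lipschitz and has mean $\tr M/n$. L\'evy's inequality gives
\[
\Pr\big(|u^*Mu-\tr M/n|>t\|M\|\big)\le2e^{-cnt^2}.
\]
The unit sphere of the range of $P_S$ has a $\frac14$-net with at most $9^{2(s+k)}$ points. The norm in \eqref{iso} is at most twice the maximum of the quadratic form over this net. There are at most $(en/s)^s$ sets $S$, and $s\log(en/s)\ge\max\{s,\log n\}$. A union bound with $t=C\kappa(s)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $M=\varphi(W)$ with $\varphi$ real, and let $u=h_{ab}/\|h_{ab}\|$. Put $\alpha=u^*Mu$ and $r=\|Mu-\alpha u\|$. On an enlarged probability space there are independent standard real Gaussian variables $g_1,\ldots,g_n$ such that, with probability $1-O(1/n)$,
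\[
\sqrt n\,\Re(Mu)_i=O(|\alpha|)+\frac{r}{\sqrt\beta}\big((1+o(1))g_i+o(1)\big)\qquad\text{for all }i.
\]
The error terms are uniform in $i$ and $\varphi$.
\end{lemma}

\begin{proof}
The law of $M$ is invariant under conjugation by the stabilizer of $u$, which acts transitively on the unit sphere of $u^\perp$. Hence we may write $Mu=\alpha u+r\xi/\|\xi\|$, where $\xi=\zeta-(u^*\zeta)u$ and $\zeta$ is a standard Gaussian vector in $\FF^n\cong\RR^{\beta n}$. With probability $1-O(1/n)$, we have $|u^*\zeta|\le\log n$ and $\|\xi\|^2=(1+O(n^{-1/3}))\beta n$. Since $|u_i|\le C/\sqrt n$, the claim holds with $g_i=\Re\zeta_i$.
\end{proof}

\subsection{The first two steps}

From now on we condition on a spectrum that satisfies $\|W\|\le K$ and \eqref{cond}. Put $\nu=\mu_W$ and $\delta=\delta_0/16$. For a power of two $\eps\in[1/n,1]$, put
\[
\eta=\eps^{1/30},\qquad\gamma_\eps=\Phi_\eta(\nu),\qquad M_\eps=f_{\nu,\eta}(W)/\gamma_\eps.
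\]
By Lemma \ref{lem:score},
\begin{equation}\label{Mprop}
\gamma_\eps\ge c,\qquad\tr M_\eps=0,\qquad\frac1n\tr M_\eps^2\le\frac1{\gamma_\eps},\qquad\|M_\eps\|\le\frac1{\eta\gamma_\eps}.
\end{equation}
We work on the event that \eqref{iso} holds for $W$, for all $M_\eps$ and $M_\eps^2$, and for all resolvents $(t\pm2\ii\eta-W)^{-1}$ with $t$ an eigenvalue of $W$. This family has $O(n\log n)$ members. The event covers all sets $S$ at once, so we may apply it to labelings that depend on $W$.

\begin{lemma}\label{lem:cluster}
Let $x\in\Omega$, and let $\tilde A$ be a matrix whose $i$th row depends only on $x_i$. Suppose that $\|\tilde A-\bar A\|_F\le C$ and that $\lambda$ is large enough. Then, after a permutation of its labels, $x$ differs from $y$ at no more than $C'n/\lambda^2$ vertices, where $C'$ is a constant.
\end{lemma}

\begin{proof}
Rows of $\bar A$ in different communities are at distance at least $2c\lambda/\sqrt n$. Call $i$ regular if the $i$th rows of $\tilde A$ and $\bar A$ are at distance less than $c\lambda/\sqrt n$. All but $C'n/\lambda^2$ vertices are regular, so each community contains a regular vertex. Regular vertices in different communities have different labels under $x$. There are only $k$ labels, so the regular vertices of each community share one label.
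\end{proof}

Since $\bar A$ has rank at most $k$, we have $\|Y_k-Y\|\le K$, and therefore $\|Y_k-\bar A\|_F\le2K\sqrt{2k}$. Each community contains a vertex whose rows in $Y_k$ and $\bar A$ are at squared distance at most $C/n$. Choosing these $k$ rows gives cost at most $C$ in Step (1), so the optimal choice also has cost at most $C$. By Lemma \ref{lem:cluster}, the labeling produced by Step (1) has at most $C_1n/\lambda^2$ errors after its labels are renamed. We keep this renaming from now on.

The next lemma describes the errors of one update. For a matrix $M$, call a vertex $i$ \emph{bad for $M$} if, with $a=y_i$, there is $b\ne a$ such that
\begin{equation}\label{bad}
\Re(Mh_{ab})_i\ge(1-\delta)\frac{\lambda}{2\sqrt n}\|h_{ab}\|^2.
\end{equation}
This notion does not involve the current labeling.

\begin{lemma}\label{lem:step}
Let $\lambda\ge1$ and $1/n\le\eps\le c$. Let $x$ differ from $y$ on a set $S$ with $|S|\le\eps n$. Put $\kappa=\kappa(2\eps n)$, $\omega=\sqrt\eps+\kappa/\lambda$, and $E=\bar A-\widehat A(x)$.
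\begin{enumerate}
\item The matrix $E$ has rank at most $2k$, satisfies $E=P_SEP_S$, and has $\|E\|\le C\lambda\omega$.
\item There are vectors $\hat h_{ab}$ in the range of $P_S$, with $\|\hat h_{ab}-h_{ab}\|\le C\omega$, for which the following holds. Let $Z=\bar A+M+\Xi$. If $\cN_x(Z)$ gives a vertex $i$ with $y_i=a$ a label $b\ne a$, then either $i$ is bad for $M$, or
\begin{equation}\label{typeII}
\big|\big(M(\hat h_{ab}-h_{ab})+\Xi\hat h_{ab}\big)_i\big|\ge\frac{c\lambda}{\sqrt n}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\widehat A(x)_{ij}=\frac\lambda n\hat F(x_i,x_j)$. The classes of $x$ have size at least $cn$, and their indicator vectors lie in the range of $P_S$. We have
\[
Y-\frac{\tr Y}{n}I=\bar A+\Big(W-\frac{\tr W}{n}I\Big)-\frac{\tr\bar A}{n}I.
\]
The three terms contribute $F(a,b)+O(\eps)$, $O(\kappa/\lambda)$ and $O(1/n)$ to $\hat F(a,b)$, respectively. The second estimate is \eqref{iso}. Thus $\hat F-F=O(\eps+\kappa/\lambda)$, and (1) follows.

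Put $(\hat h_{ab})_j=(\hat F(x_j,b)-\hat F(x_j,a))/\sqrt n$ and $B_{ij}=\frac\lambda n\hat F(y_i,x_j)$. Then $\|\hat h_{ab}-h_{ab}\|\le C\omega$, and every row of $\bar A-B$ has norm at most $C\lambda\omega/\sqrt n$. Drop the subscripts $ab$. If the $i$th row of $Z$ is at least as close to the center of $b$ as to the center of $a=y_i$, then expanding the squares gives
\[
\Re\big((Z-B)\hat h\big)_i\ge\frac{\lambda}{2\sqrt n}\|\hat h\|^2.
\]
Now
\[
(Z-B)\hat h=Mh+\big(M(\hat h-h)+\Xi\hat h\big)+(\bar A-B)\hat h.
\]
If \eqref{bad} fails, the $i$th entry of the middle term has real part at least $\frac{\lambda}{2\sqrt n}(\delta\|h\|^2-C\omega)$. This gives \eqref{typeII} when $\eps$ is small.
\end{proof}

\begin{lemma}\label{lem:linear}
After Step (2), the labeling has at most $Cn\lambda^{-4}$ errors.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:step} with $\eps=\max\{C_1\lambda^{-2},1/n\}$, $M=W$ and $\Xi=0$. Here $\omega^2\le C\eps$. Since $\|W(\hat h_{ab}-h_{ab})\|\le C\omega$, at most
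\[
Cn\eps/\lambda^2\le C\max\{n\lambda^{-4},\lambda^{-2}\}
\]
vertices satisfy \eqref{typeII}. An integer bounded by $C\lambda^{-2}<1$ is zero, so this number is at most $Cn\lambda^{-4}$.

Let $T$ be the set of vertices that satisfy \eqref{bad} for $M=W$ and a given pair $(a,b)$, and suppose that $s=|T|\ge1$. Put $u=\mathbf 1_T/\sqrt s$. By \eqref{bad} and \eqref{iso},
\[
c\lambda\sqrt{s/n}\le|u^*Wh_{ab}|\le K|u^*h_{ab}|+C\kappa(s)\le C\kappa(s).
\]
Hence $s\le en\,e^{-c\lambda^2}$, which is also at most $Cn\lambda^{-4}$.
\end{proof}

\subsection{The iteration}

We have $c\lambda\le\|Y\|\le C\lambda$. So every $\eps$ used in Step (3) satisfies $\eps\le C\lambda^{-3}\le\lambda^{-2}$. We first count the bad vertices.

\begin{lemma}\label{lem:bad}
With high probability, for every power of two $\eps\in[1/n,\lambda^{-2}]$, at most $\eps n/4$ vertices are bad for $M_\eps$.
\end{lemma}

\begin{proof}
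Fix $\eps$ and $(a,b)$, and apply Lemma \ref{lem:gauss} to $M_\eps$. Since $\eta\ge n^{-1/30}$, it follows from \eqref{iso} and \eqref{Mprop} that, uniformly in $\eps$,
\[
|\alpha|\le\frac{C\kappa(1)}{\eta\gamma_\eps}=o(1),\qquad r^2\le u^*M_\eps^2u\le\frac1{\gamma_\eps}+\frac{C\kappa(1)}{\eta^2\gamma_\eps^2}=\frac{1+o(1)}{\gamma_\eps}.
\]
Thus, outside an event of probability $O(1/n)$, inequality \eqref{bad} implies
\[
g_i\ge\tfrac12(1-2\delta)\lambda\sqrt{\beta D\gamma_\eps}.
\]
By \eqref{cond}, this has probability at most $\eps^{(1-2\delta)^2(1+\delta_0)}\le\eps^{1+\delta_0/2}$.

Put $q=\lceil\eps n/(4k^2)\rceil$. Since the $g_i$ are independent, the probability that at least $q$ of them exceed this level is at most
\[
\Big(\frac{en\,\eps^{1+\delta_0/2}}{q}\Big)^q\le\big(4ek^2\eps^{\delta_0/2}\big)^q.
\]
For large $\lambda_0$ the base is at most $1/2$. The bound is therefore at most $Cn^{-\delta_0/4}$ if $\eps\le n^{-1/2}$, and at most $2^{-\sqrt n/(4k^2)}$ otherwise. We conclude by summing over the $O(\log n)$ choices of $(\eps,a,b)$.
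\end{proof}

\begin{lemma}\label{lem:contract}
Suppose that the conclusion of Lemma \ref{lem:bad} holds. If $x$ has at most $\eps n$ errors before the update with parameter $\eps$ in Step (3), then it has at most $\eps n/2$ errors after it.
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{lem:step}, and write $\gamma=\gamma_\eps$, $M=M_\eps$ and $f=f_{\nu,\eta}$. We have $R=W+E$. The matrix being rounded is $\bar A+M+\Xi$, where
\[
\Xi=\frac{f_{\mu_R,\eta}(R)}{\Phi_\eta(\mu_R)}-\frac{f(W)}{\gamma}-E.
\]
Put $L=\log(1/\eps)$. Since $\lambda\le C\eps^{-1/3}$ and $\omega\le C\kappa\le C\sqrt{\eps L}$,
\begin{equation}\label{Enorm}
\|E\|\le C\lambda\sqrt{\eps L}\le C\eps^{1/6}\sqrt L\le1.
\end{equation}

It suffices to show that at most $\eps n/4$ vertices satisfy \eqref{typeII}. Suppose not. Then, for some pair $(a,b)$, inequality \eqref{typeII} holds on a set $T$ of size $\lceil\eps n/(4k^2)\rceil\le\eps n$. Put $P=P_{S\cup T}$. The vectors $h_{ab}$, $\hat h_{ab}$ and $e_i$, $i\in T$, lie in the range of $P$. Taking the Euclidean norm over $T$ gives
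\begin{equation}\label{contra}
c\lambda\sqrt\eps\le C\kappa\,\|PMP\|+C\,\|P\Xi P\|.
\end{equation}
By \eqref{iso} and \eqref{Mprop}, we have $\|PMP\|\le C\kappa/\eta$. It remains to bound $P\Xi P$.

We first replace $\mu_R$ by $\nu$. Order the eigenvalues $r_j$ of $R$ and $w_j$ of $W$. Lidskii's inequality bounds $\sum_j|r_j-w_j|$ by the trace norm of $E$, which is at most $2k\|E\|$. The kernel defining $f_{\nu,\eta}$ is $C\eta^{-2}$-Lipschitz. The kernel of the triple integral in Lemma \ref{lem:score}(2) is $C\eta^{-3}$-Lipschitz. Hence
\[
\sup|f_{\mu_R,\eta}-f|\le\frac{C\|E\|}{n\eta^2},\qquad|\Phi_\eta(\mu_R)-\gamma|\le\frac{C\|E\|}{n\eta^3}.
\]
Also $\Phi_\eta(\mu_R)\ge c$, because $\|R\|\le K+1$. Consequently
\begin{equation}\label{replace}
\Big\|\frac{f_{\mu_R,\eta}(R)}{\Phi_\eta(\mu_R)}-\frac{f(R)}{\gamma}\Big\|\le\frac{C\|E\|}{n\eta^4}.
\end{equation}

Next we expand $f(R)$. For real $s$,
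\begin{equation}\label{frep}
f(s)=-\int\Big(\frac1{t+2\ii\eta-s}+\frac1{t-2\ii\eta-s}\Big)d\nu(t).
\end{equation}
Let $z=t\pm2\ii\eta$, with $t$ an eigenvalue of $W$, and let $\mathcal G=(z-W)^{-1}$. The resolvent identity gives
\[
(z-R)^{-1}=\mathcal G+\mathcal GE\mathcal G+O(\|E\|^2\eta^{-3}).
\]
Since $E=PEP$, estimate \eqref{iso} gives
\[
P\mathcal GE\mathcal GP=(P\mathcal GP)E(P\mathcal GP)=G_\nu(z)^2E+O(\kappa\|E\|\eta^{-2}).
\]
Insert these expansions into \eqref{frep}. By Lemma \ref{lem:score}(2), the coefficient of $E$ is exactly $\gamma$:
\[
Pf(R)P=Pf(W)P+\gamma E+O\big(\kappa\|E\|\eta^{-2}+\|E\|^2\eta^{-3}\big).
\]
Combining this with \eqref{Enorm} and \eqref{replace}, and using $\eta=\eps^{1/30}$ and $1/n\le\eps$, we obtain
\[
\|P\Xi P\|\le C\|E\|\Big(\frac{\kappa}{\eta^2}+\frac{\|E\|}{\eta^3}+\frac1{n\eta^4}\Big)\le C\lambda\sqrt\eps\cdot\eps^{1/15}L.
\]
The other term in \eqref{contra} is at most $C\kappa^2/\eta\le C\sqrt\eps\cdot\eps^{7/15}L$. So \eqref{contra} implies $c\le C\eps^{1/15}L$. This is false for large $\lambda_0$, since $\eps\le\lambda_0^{-2}$.
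\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $\eps_0$ be the largest power of two that is at most $\|Y\|^{-3}$. By Lemma \ref{lem:linear}, the labeling has at most $Cn\lambda^{-4}\le\eps_0n$ errors after Step (2). By Lemma \ref{lem:contract}, each update in Step (3) halves this bound. The algorithm stops when the bound is less than $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{m1}(1)]
The hypothesis implies $\lambda\to\infty$. By Lemma \ref{lem:score}(3), there are fixed $\eta>0$ and $\delta_0\in(0,1)$ such that
\[
\beta D\lambda^2\Phi_\eta(\mu)\ge8(1+2\delta_0)\log n
\]
for large $n$. By Lemma \ref{lem:score}(2), $\Phi_\eta$ is weakly continuous, so $\Phi_\eta(\mu_W)\to\Phi_\eta(\mu)$ in probability. For large $n$, every $\eps\in[1/n,\lambda^{-2}]$ satisfies $\eps^{1/30}\le\eta$ and $\log(1/\eps)\le\log n$. Monotonicity in $\eta$ gives \eqref{cond}, and Proposition \ref{prop:main} applies.
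\end{proof}

\section{Proof of Theorem \ref{m1} below the threshold}\label{s:below}

In this section and the next, $o(1)$ denotes convergence to $0$ in probability.

Let $x\in\Omega$ differ from $y$ on a set $S$ of size $\eps n$. Put $E=\frac\lambda n(A(y)-A(x))$, and put $h_i=h_{y_ix_i}$ for $i\in S$. Then
\[
E=-\frac{\lambda}{\sqrt n}\sum_{i\in S}(e_ih_i^*+h_ie_i^*)+E',
\]
where $E'$ is supported on $S\times S$. The entries of $E'$ are $O(\lambda/n)$ and depend only on $(y_i,x_i)$ and $(y_j,x_j)$, so $E'$ has rank at most $k^2$. Hence, for Hermitian $M$,
\begin{equation}\label{expand}
\begin{aligned}
\langle M,E\rangle&=-\frac{2\lambda}{\sqrt n}\sum_{i\in S}\Re(Mh_i)_i+O(\|M\|\lambda\eps),\\
\|E\|_F^2&=\frac{2\lambda^2}{n}\sum_{i\in S}\|h_i\|^2+O(\lambda^2\eps^2).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:max}
Suppose that Assumptions \ref{as:signal} and \ref{as:noise} hold. Let real continuous functions $\varphi_n$ converge uniformly on $[-K,K]$ to $\varphi$. Put $M=\varphi_n(W)$ and $v=\Var_\mu(\varphi)$. Then for all $a\ne b$, all $c\in[k]$, and either sign,
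\[
\max_{i:\,y_i=c}\ \pm\Re(Mh_{ab})_i=\Big(\sqrt{2v/\beta}+o(1)\Big)\|h_{ab}\|\sqrt{\frac{\log n}{n}}.
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:iso}, applied to $M$ and $M^2$, gives $\alpha=O(1)$ and $r^2=v+o(1)$ in Lemma \ref{lem:gauss}. The maximum of $n_c$ independent standard Gaussian variables is $(1+o(1))\sqrt{2\log n}$.
\end{proof}

The next lemma applies to any loss that is the trace of a function of the residual.

\begin{lemma}\label{lem:swap}
Suppose that Assumptions \ref{as:signal} and \ref{as:noise} hold, and let $U_n\to U$ in $C^2([-K-1,K+1])$. Suppose that $v=\Var_\mu(U')$ and $\gamma=\Gamma_\mu(U')$ are positive and that
\[
\limsup\frac{\lambda^2}{\log n}<\frac{8v}{\beta D\gamma^2}.
\]
Then with high probability there is a labeling $x$, obtained from $y$ by exchanging the labels of two vertices, such that
\[
\tr U_n\Big(Y-\frac\lambda nA(x)\Big)<\tr U_n(W).
\]
\end{lemma}

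\begin{proof}
For any such exchange, $Y-\frac\lambda nA(x)=W+E$, where $\|E\|_F=O(\lambda/\sqrt n)\to0$ and $E=P_SEP_S$ with $|S|=2$. For a function $q$, put
\[
\mathcal R(q)=\tr q(W+E)-\tr q(W)-\langle q'(W),E\rangle.
\]
We claim that, uniformly over all exchanges,
\begin{equation}\label{taylor}
\mathcal R(U_n)=\tfrac12(\gamma+o(1))\|E\|_F^2.
\end{equation}

For $q(s)=s^m$ we have
\[
\mathcal R(q)=\frac m2\sum_{j+l=m-2}\tr(W^jEW^lE)+O(\|E\|_F^3).
\]
By Lemma \ref{lem:iso}, each trace equals $\big(\int s^jd\mu\int s^ld\mu+o(1)\big)\|E\|_F^2$. Therefore $\mathcal R(q)=\frac12(\Gamma_\mu(q')+o(1))\|E\|_F^2$ for every polynomial $q$.

For general $q$, let $(w_j,u_j)$ and $(r_l,u_l')$ be the eigenpairs of $W$ and $W+E$. Then
\[
\mathcal R(q)=\sum_{j,l}|u_j^*u_l'|^2\big(q(r_l)-q(w_j)-q'(w_j)(r_l-w_j)\big),
\]
while $\sum_{j,l}|u_j^*u_l'|^2(r_l-w_j)^2=\|E\|_F^2$. So $|\mathcal R(q)|\le\frac12\sup|q''|\,\|E\|_F^2$. Also $|\Gamma_\mu(q')|\le\sup|q''|$. Approximating $U$ by polynomials in $C^2$ proves \eqref{taylor}.

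Let $(a,b)$ attain the minimum in the definition of $D$, and put $M=U_n'(W)$. Exchange the vertex of community $a$ that maximizes $\Re(Mh_{ab})_i$ with the vertex of community $b$ that maximizes $\Re(Mh_{ba})_j$. By \eqref{expand}, \eqref{taylor} and Lemma \ref{lem:max},
\[
\tr U_n(W+E)-\tr U_n(W)=\frac{2\lambda\sqrt D}{n}\Big(\gamma\lambda\sqrt D-\sqrt{\frac{8v\log n}{\beta}}+o(1)\sqrt{\log n}\Big).
\]
This is negative with high probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{m1}(2)]
The eigenvalues of $W$ have density proportional to
\[
\prod_{j<l}|w_j-w_l|^\beta\prod_je^{-\beta nV_n(w_j)/2}.
\]
Let $\varphi$ be $C^1$ with compact support in the neighborhood of $\mathcal K$ from Definition \ref{def:mm}. Integration by parts gives
\[
\mathbb E\Big[\sum_j\varphi'(w_j)+\beta\sum_{j<l}\frac{\varphi(w_j)-\varphi(w_l)}{w_j-w_l}-\frac{\beta n}{2}\sum_jV_n'(w_j)\varphi(w_j)\Big]=0.
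\]
Dividing by $\beta n^2/2$ and letting $n\to\infty$ gives the Schwinger--Dyson equation
\begin{equation}\label{SD}
\Gamma_\mu(\varphi)=\int V'\varphi\,d\mu.
\end{equation}
By a cutoff, it holds for every $\varphi$ that is $C^1$ near $\mathcal K$.

Put $J=\int(V')^2d\mu$. Taking $\varphi=f_{\mu,\eta}$ and using Lemma \ref{lem:score}(1),(2) gives $\Phi_\eta(\mu)\le\sqrt{J\Phi_\eta(\mu)}$. Hence $\Phi(\mu)\le J<\infty$. Taking $\varphi=V'$ and using Lemma \ref{lem:score}(4) gives $J\le\Phi(\mu)$. Taking $\varphi=1$ gives $\int V'd\mu=0$. Thus
\[
\Var_\mu(V')=\Gamma_\mu(V')=\Phi(\mu).
\]

Apply Lemma \ref{lem:swap} to $U_n=\chi V_n$, where $\chi$ is a smooth cutoff equal to $1$ near $\mathcal K$. Since $\|E\|\to0$, with high probability the cutoff changes neither trace. So with high probability some $x\in\Omn$ has strictly larger likelihood than $y$. By permutation invariance, this probability is the same for every $y\in\Omn$.

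Under the uniform prior, maximum likelihood maximizes the probability of returning $y$. Hence every estimator returns $y$ with probability tending to $0$. An estimator of the partition yields an estimator of $y$ by a random naming of the classes, at the cost of a factor $k!$ in the success probability. This proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{m1}(3)]
The hypothesis forces $\Phi(\mu)<\infty$, so $\mu$ has a density $\rho\in L^3$. Choose $K_0$ such that $\rho$ is supported in $(-K_0,K_0)$. There are probability densities
\[
\rho_l(s)=q_l(s)\sqrt{K_0^2-s^2},\qquad|s|\le K_0,
\]
that converge to $\rho$ in $L^3$, with $q_l$ polynomials that are positive on $\RR$. Indeed, first approximate $\rho$ by a nonnegative continuous function with compact support in $(-K_0,K_0)$. Then approximate the square root of its ratio to $\sqrt{K_0^2-s^2}$ by a polynomial, square, add a small constant, and normalize. In particular $\Phi(\rho_l)\to\Phi(\mu)$.

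Define a polynomial $V_l$ by taking $V_l'(z)/2$ to be the polynomial part at infinity of $\pi q_l(z)\sqrt{z^2-K_0^2}$. It has even degree and positive leading coefficient. The function
\[
V_l'(z)/2-\pi q_l(z)\sqrt{z^2-K_0^2}
\]
is the Stieltjes transform of $\rho_l$. It follows that $V_l(s)-2\int\log|s-t|\,\rho_l(t)\,dt$ is constant on $[-K_0,K_0]$ and strictly larger outside. Under these conditions, the empirical spectral distribution of the ensemble with potential $V_l$ converges to $\rho_l$ \cite[Theorem 2.6.1]{AGZ}, and its extreme eigenvalues converge to $\pm K_0$ \cite[Section 2]{BG}.

For each fixed large $l$, part (2) applies to this ensemble, so its optimal success probability tends to $0$. Now let $l=l_n\to\infty$ slowly enough. The resulting noise satisfies Assumption \ref{as:noise} with $K=K_0+1$ and limit $\mu$, and its optimal success probability still tends to $0$.
\end{proof}

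\section{Proof of Theorem \ref{m2}}\label{s:ls}

Part (2) is Lemma \ref{lem:swap} with $U_n(s)=s^2/2$, for which $v=\Var(\mu)$ and $\gamma=1$.

For part (1), Lemma \ref{lem:max} with $M=W$ gives a fixed $\delta>0$ such that, with high probability, no vertex satisfies \eqref{bad} for $M=W$. Let $x$ be a minimizer and put $E=\frac\lambda n(A(y)-A(x))$. Since $\mathcal L(x)\le\mathcal L(y)$,
\[
\|E\|_F^2\le-2\langle W,E\rangle\le2K\sqrt{2k}\,\|E\|_F,
\]
so $\|E\|_F\le C$. By Lemma \ref{lem:cluster}, there is a permutation $\tau$ of $[k]$ such that $x$ differs from $\tau\circ y$ at $\eps n$ vertices, where $\eps\le C/\lambda^2$.

We must have $F(\tau a,\tau b)=F(a,b)$ for all $a,b$, since otherwise $\|E\|_F\ge c\lambda\to\infty$. So we may replace $x$ by $\tau^{-1}\circ x$ without changing $A(x)$. Then \eqref{expand} gives
\begin{align*}
\mathcal L(x)-\mathcal L(y)&=\frac{4\lambda}{\sqrt n}\sum_{i\in S}\Big(\frac{\lambda\|h_i\|^2}{2\sqrt n}-\Re(Wh_i)_i\Big)+O(\lambda^2\eps^2+\lambda\eps)\\
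&\ge\lambda^2\eps\,\big(c\delta-C\eps-C/\lambda\big).
\end{align*}
This is positive unless $\eps=0$, which proves (1).

In part (3) we have $D=4$, $\theta_{\rm ls}=2\Var(\mu)$, and $h_{ab}=\pm2y/\sqrt n$. In case (2), the labeling $x$ found above satisfies $x^tYx>y^tYy$, so $yy^t$ is not a solution. In case (1), Lemma \ref{lem:max} shows that with high probability
\[
y_i(Yy)_i=\lambda+y_i(Wy)_i\ge c\lambda\qquad\text{for all }i.
\]
We use the usual dual certificate $H=\diag(y_i(Yy)_i)-Y$; see \cite{Ban}. It satisfies $Hy=0$, and $u^tHu\ge(c\lambda-K)\|u\|^2$ for $u\perp y$. Every feasible $X$ therefore satisfies
\[
\langle Y,yy^t-X\rangle=\langle H,X\rangle\ge0,
\]
with equality only for $X=yy^t$. \qed

\section{Noise with a Singular Spectrum}\label{s:sing}

\subsection{Proof of Theorem \ref{m3}}

For $1/n\le\eps\le1$, condition \eqref{sing} gives $\Phi_{\eps^{1/30}}(\mu_W)\ge\frac{c_0}{30}\log(1/\eps)$. So \eqref{cond} holds with $\delta_0=1/2$ as soon as $\beta Dc_0\lambda^2\ge360$, and Proposition \ref{prop:main} applies.

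Under the condition on intervals, Lemma \ref{lem:score}(3) gives $\Phi_\eta(\mu_W)\ge c_1^3\eta^{3\alpha-2}/9$. Since $3\alpha-2<0$, this implies \eqref{sing}. \qed

\subsection{Proof of Theorem \ref{m4}}

The noise is invariant, and $\|W\|\le5$ with high probability. Let $X_0$ consist of the first $n$ columns of $X$. Szarek \cite[Theorem 1.2]{Sz} proved that, for $j\le n/2$, the $(j+1)$th smallest singular value of $X_0/\sqrt n$ is at most $Cj/n$ with probability at least $1-Ce^{-cj^2}$. The matrix $W$ is a rank-one perturbation of $X_0X_0^t/n$. By interlacing and a union bound, with high probability $W$ has at least $j$ eigenvalues in $[0,C(j/n)^2]$ for all $\sqrt n\le j\le n/2$. This is the condition on intervals in Theorem \ref{m3}, with $\alpha=1/2$.

To prove (1), note that $Y-\frac\lambda nyy^t=W\succeq0$. Let $x$ be at Hamming distance $m$ from $y$, where $1\le m\le n-1$. The matrix $E=\frac\lambda n(yy^t-xx^t)$ has rank two. Its nonzero eigenvalues are $\pm t/n$, where $t=2\lambda\sqrt{m(n-m)}$. Let $u$ be a unit eigenvector for $-t/n$.

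If $W+E\succeq0$, then
\[
\|X^t(u+w)\|^2\ge t\qquad\text{for all }w\in\ker E.
\]
The minimum of the left side is the squared distance from the standard Gaussian vector $X^tu\in\RR^{n+1}$ to an independent subspace of dimension $n-2$. It has the $\chi^2$ law with three degrees of freedom. Hence, for every $\delta>0$,
\[
\Pr(W+E\succeq0)\le C_\delta\exp\big(-(1-\delta)\lambda\sqrt{m(n-m)}\big).
\]
The binary entropy of $p$, in natural units, is at most $2\log2\,\sqrt{p(1-p)}$ \cite{Lin}. Therefore
\[
\binom nm\le\exp\big(2\log2\,\sqrt{m(n-m)}\big).
\]
Choose $\delta$ with $(1-\delta)\lambda>2\log2$. A union bound over $x$ bounds the failure probability by $Cne^{-c\sqrt{n-1}}\to0$.

To prove (2), recall that the density $\psi$ of $W$ is proportional to $e^{-n\tr W/2}\,\mathbf 1_{W\succeq0}$. If $Y-\frac\lambda nxx^t\succeq0$, then $Y\succeq0$. So for every sign vector $x$,
\[
\psi\Big(Y-\frac\lambda nxx^t\Big)\le e^{n\lambda/2}\psi(Y).
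\]
It follows that
\[
\Pr(\hat y=\pm y)\le2^{-n}e^{n\lambda/2}\int\sum_x\mathbf 1_{\hat y(Y)=\pm x}\,\psi(Y)\,dY\le2^{1-n}e^{n\lambda/2},
\]
which tends to $0$ when $\lambda<2\log2$. \qed

\appendix

\section{Proof of Lemma \ref{lem:score}}

We have
\[
f(s)=2\int\frac{s-t}{(s-t)^2+4\eta^2}\,d\nu(t).
\]
This gives $\sup|f|\le1/\eta$ and, by antisymmetry, $\int f\,d\nu=0$. It also gives \eqref{frep}. Since $\Gamma_\nu((z-\cdot)^{-1})=G_\nu(z)^2$, the first equality in (2) follows.

Put $g(z)=G_\nu(z+\ii\eta)$ and $\rho=\rho_{\nu,\eta}$. On the real line, $g=\Re g-\ii\pi\rho$. The function $g$ is analytic and bounded on the closed upper half-plane, and it is $O(1/|z|)$ at infinity. Hence $\int_\RR g^3=0$. Taking imaginary parts gives
\[
\int(\Re g)^2\rho=\frac{\pi^2}{3}\int\rho^3.
\]
Consequently
\begin{equation}\label{gid}
\int|g|^2\rho=\Phi_\eta(\nu),\qquad\Re\int g^2\rho=-\frac12\Phi_\eta(\nu).
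\end{equation}

Let $\mathcal P_\eta$ be the Cauchy density of width $\eta$, which is the Poisson kernel of the half-plane. Then $\rho=\mathcal P_\eta*\nu$, and
\[
(\mathcal P_\eta*g)(t)=G_\nu(t+2\ii\eta),\qquad(\mathcal P_\eta*g^2)(t)=G_\nu(t+2\ii\eta)^2.
\]
Thus $\int g^2\rho=\int G_\nu(t+2\ii\eta)^2d\nu(t)$, which completes the proof of (2). Jensen's inequality gives
\[
\int|G_\nu(t+2\ii\eta)|^2d\nu(t)\le\int|g|^2\rho.
\]
Using $(2\Re w)^2=2\Re(w^2)+2|w|^2$ and \eqref{gid}, we obtain
\[
\int f^2d\nu\le-\Phi_\eta(\nu)+2\Phi_\eta(\nu)=\Phi_\eta(\nu).
\]
This proves (1).

For (3), the kernels $\mathcal P_\eta$ form a convolution semigroup, so $\|\rho_{\nu,\eta}\|_{L^3}$ is nonincreasing in $\eta$. If it stays bounded as $\eta\downarrow0$, then $\nu$ has a density in $L^3$ by weak compactness. If $\nu$ has such a density, then $\rho_{\nu,\eta}$ converges to it in $L^3$. So $\Phi_\eta(\nu)\uparrow\Phi(\nu)$ in all cases.

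Next, $\rho_{\nu,\eta}$ gives mass at least $\nu(I)/2$ to the $\eta$-neighborhood of $I$. H\"older's inequality gives
\[
\Phi_\eta(\nu)\ge\frac{\pi^2}{6}\cdot\frac{\nu(I)^3}{(|I|+2\eta)^2},
\]
which completes the proof of (3).

For (4), the measure $\nu$ has no atoms. By symmetrization and dominated convergence,
\[
\int\varphi f_{\nu,\eta}\,d\nu=\iint\frac{(\varphi(s)-\varphi(t))(s-t)}{(s-t)^2+4\eta^2}\,d\nu(s)\,d\nu(t)\longrightarrow\Gamma_\nu(\varphi)
\]
as $\eta\downarrow0$. By the Cauchy--Schwarz inequality, (1) and (3), the square of the left side is at most $\Phi(\nu)\int\varphi^2d\nu$. \qed

\end{document}
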